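# Validating and estimating latent subgroup regressions with unrestricted membership and unknown error distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supervised heterogeneity analysis divides subjects into latent subgroups with different regression functions. Its results are hard to validate, because held-out subjects are unlabeled too. We consider a bounded number of subgroups whose membership may depend on the features in any way. Each subgroup has its own unknown error distribution, independent of the features and subject only to a bound on its scale. We construct a holdout score for candidate analyses whose regression functions are bounded in probability and quantitatively nonparallel. Consider the error of the selected candidate, up to additive constants and outside a prescribed fraction of subjects. With $M$ candidates and $n$ validation subjects, this error is at most a constant times the sum of $\sqrt{\log(2M)/n}$ and the mean absolute error of the best candidate of the correct size. The dimension of the features does not enter. The same argument identifies the entire model for nonparallel linear or analytic regression functions when the features have a density. For separated $s$-sparse linear subgroups of non-negligible size, under mild design conditions, we recover the number of subgroups and attain the minimax rate $\sqrt{s\log(ep/s)/n}$. With sub-Gaussian features and a rough initial value, a polynomial-time algorithm attains this rate up to a logarithmic factor. All constants grow rapidly with the number of subgroups.

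**KEYWORDS**
heterogeneity, identifiability, minimax rate, mixture regression, validation

## 1 | INTRODUCTION

Patients with the same cancer can differ in how their outcomes relate to their measured features. Supervised heterogeneity analysis describes such differences through latent subgroups, each with its own regression. The usual tools are finite mixture regression (Khalili and Chen, 2007; Städler *et al.*, 2010) and penalized fusion (Ma and Huang, 2017). He *et al.* (2020) extended fusion to high-dimensional histopathological features by fitting blocks of features and averaging the fits. In their breast cancer data, competing methods agreed only moderately on the subgroups. They pointed out that the field has no accepted way to validate such results.

The obstacle is that a validation sample carries no subgroup labels. Assigning each held-out subject to the subgroup that fits best can favor a wrong analysis at every large sample size (Section 3). A held-out likelihood needs models for membership and for the errors, and neither is easy to defend. Tumor subtypes differ in appearance, so membership depends on the images. Omitted features become part of the error, so a fit based on one block has a different error distribution in each subgroup.

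Most existing theory restricts at least one of these two components. Hunter and Young (2012), Ma *et al.* (2021), and Aragam and Yang (2023) allow unknown errors with constant mixing proportions. Proportions that vary with the features are treated by Huang and Yao (2012) for normal errors and by Butucea *et al.* (2017) for two subgroups with symmetric errors. Teng *et al.* (2026) select the number of classes in a semiparametric index model. In high dimensions, Zhang *et al.* (2020) and Wang *et al.* (2024) obtain rates for normal errors, constant proportions, and a good initial value. The recent global algorithms of Candocia *et al.* (2026) and Cao *et al.* (2027) concern Gaussian models. The closest work is Kitamura and Laage (2018), which allows subgroup-specific unknown errors. It obtains identification from limits of Laplace or Fourier transforms under side conditions, and it treats feature-dependent proportions for two subgroups.

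In this article, both components are left unspecified, for any bounded number of subgroups. Our main result, Theorem 1, is a finite-sample oracle inequality for choosing among competing analyses with nonparallel regression functions. The analyses may come from any method, and the features may be whole images. Theorem 2 gives identification with no condition on the error distributions. Theorems 3 and 4 concern separated sparse linear subgroups. They show that not knowing the labels, the membership mechanism, or the errors costs only a constant factor in the minimax rate, and that a rough fit can be refined in polynomial time. To our knowledge, even root-$n$ estimation in fixed dimension has not been established in the literature for this model.

Several ingredients have precedents. Selection by pairwise tests follows Le Cam (1973) and Birgé (2006). Removing latent weights by projection is the idea of functional differencing (Bonhomme, 2012). Kitamura and Laage (2018) solve for error transforms using determinants of exponentials at several feature values. The new step is a stability inequality, Lemma 2. It uses a determinant of nearly maximal size to replace the unknown error distributions by exponential sums with boundedly many terms.

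## 2 | METHODS

### 2.1 | A validation score

Let $\mathbf x$ be a feature in an arbitrary measurable space, $y$ a real response, and $z\in\{1,\ldots,K\}$ an unobserved label that takes each value with positive probability. Consider the model

$$
y=f_z(\mathbf x)+\epsilon,\qquad \epsilon\mid(\mathbf x,z=k)\sim F_k. \tag{1}
$$

The probabilities $\pi_k(\mathbf x)=P(z=k\mid\mathbf x)$ are arbitrary measurable functions. The $F_k$ are unknown and need not be centered, so they absorb any intercepts. An upper bound $\bar K$ on $K$ is known.

Fix $\alpha\in(0,1)$ and $H\ge\rho>0$, and put

$$
N=(2\bar K)!,\qquad h=\frac1{2NH},\qquad \alpha_0=\frac{\alpha}{6\bar K}.
$$

**Condition C1.** $F_k([-H,H])\ge 7/8$ for every $k$.

Any finite collection of distributions satisfies C1 for some $H$.

A *candidate* is a tuple $G=(g_1,\ldots,g_L)$ of measurable functions, with $1\le|G|=L\le\bar K$. It is *admissible* if

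$$
P\Big(\max_l|g_l(\mathbf x)|>H\Big)\le\alpha_0,\qquad
\sup_{c\in\mathbb R}P\big(|g_l(\mathbf x)-g_{l'}(\mathbf x)-c|\le2\rho\big)\le\frac{\alpha_0}{\bar K^2N^4}\quad(l\ne l'). \tag{2}
$$

These requirements do not involve the response. Call a tuple *nonparallel* if none of the differences $g_l(\mathbf x)-g_{l'}(\mathbf x)$, $l\neq l'$, has an atom. Every nonparallel tuple is admissible for large $H$ and small $\rho$.

Let $\mathbb A=\{a\in\mathbb C^N:1/2\le|a_r|\le1,\ r=0,\ldots,N-1\}$. For $a\in\mathbb A$ and $u,y\in\mathbb R$, define

$$
A(a,u)=(a_re^{\mathrm irhu})_{r=0}^{N-1},\qquad Y(y)=(e^{\mathrm irhy})_{r=0}^{N-1}.
$$

Let $\phi_k$ be the characteristic function of $F_k$, and put $a_k^\star=(\phi_k(rh))_{r=0}^{N-1}$. Under C1, $\operatorname{Re}\phi_k(rh)\ge\frac78\cos\frac12-\frac18>\frac12$, so $a_k^\star\in\mathbb A$. Moreover,

$$
E\{Y(y)\mid\mathbf x,z=k\}=A(a_k^\star,f_k(\mathbf x)). \tag{3}
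$$

Given validation data $\{\mathbf x_i,y_i\}_{i=1}^n$, let $\mathcal A\subset\mathbb A$ be a Euclidean $n^{-1/2}$-net of size $O(n^N)$. The procedure has four steps.

**Step 1:** Form a list $\mathcal G$ of $M$ admissible candidates without using the validation data.

**Step 2:** Take a defender $(G,\mathbf a)$ and a challenger $(G',\mathbf a')$, where $G,G'\in\mathcal G$, $\mathbf a\in\mathcal A^{|G|}$, and $\mathbf a'\in\mathcal A^{|G'|}$. For each such pair and each $k\le|G'|$, construct the test function $q$ described below.

**Step 3:** Compute the score

$$
S(G)=\min_{\mathbf a}\ \max_{G',\mathbf a',k}\ \frac1n\sum_{i=1}^nq(\mathbf x_i,y_i).
$$

**Step 4:** For a tuning parameter $\lambda\ge0$, select $\widehat G\in\arg\min_{G\in\mathcal G}\{S(G)+\lambda|G|\}$.

#### 2.1.1 | Details of Step 2

Let $V(\mathbf x)$ be the complex span of the vectors

$$
A(a_l,g_l(\mathbf x))\quad(l\le|G|),\qquad A(a'_j,g'_j(\mathbf x))\quad(j\ne k).
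$$

Project $A(a'_k,g'_k(\mathbf x))$ onto the orthogonal complement of $V(\mathbf x)$. Denote the length of this residual by $\Delta(\mathbf x)$ and its unit direction by $\nu(\mathbf x)$, with $\nu=0$ when $\Delta=0$. With $^*$ denoting conjugate transpose, set

$$
q(\mathbf x,y)=\operatorname{Re}\{\nu(\mathbf x)^*Y(y)\}.
$$

Then $|q|\le\sqrt N$.

#### 2.1.2 | Remarks

By (3), $Eq=0$ if the defender is the truth, whatever the membership probabilities are. If the challenger is the truth, then $Eq=E\{1(z=k)\Delta(\mathbf x)\}$. The difficulty is to show that a wrong defender cannot make $\Delta$ small by its choice of error distributions.

A challenger equal to the defender gives $q=0$, so $S(G)\ge0$.

### 2.2 | Computation

#### 2.2.1 | Computation of the score

Once the candidates have been evaluated at the $\mathbf x_i$, Steps 2–4 require $M^2n^{O(1)}$ operations. We count real arithmetic and evaluations of elementary functions. Here and below, the degree of a polynomial running time depends on $\bar K$.

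#### 2.2.2 | Refinement of a sparse linear fit

For $\mathbf x\in\mathbb R^p$, identify $B=(b_1,\ldots,b_L)$ with the candidate $(\mathbf x^{\mathrm T}b_l)_{l\le L}$. Given $\mathbf a\in\mathcal A^L$, let $A_l(\mathbf x)$ and $\dot A_l(\mathbf x)$ be the value and the derivative of $u\mapsto A(a_l,u)$ at $\mathbf x^{\mathrm T}b_l$.

Project $\dot A_k$ onto the orthogonal complement of the span of $A_1,\ldots,A_L$ and $\dot A_l$, $l\ne k$. Let $\widetilde\Delta_k$ and $\widetilde\nu_k$ be the length and direction of this residual. On a fresh batch $I$ of observations, update all coefficients by

$$
b_k\leftarrow\operatorname{ST}\Big(b_k+\frac{\gamma}{|I|}\sum_{i\in I}\mathbf x_i\operatorname{Re}\{\widetilde\nu_k(\mathbf x_i)^*Y(y_i)\},\ \mu\Big), \tag{4}
$$

where $\operatorname{ST}$ is coordinatewise soft thresholding. The step size $\gamma$, the thresholds $\mu$, and the batch sizes are given in Section S5. Sample splitting with decreasing regularization is familiar from high-dimensional EM algorithms (Yi and Caramanis, 2015).

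We run (4) on half of the data, from every initial tuple and for every $\mathbf a$. We then validate the outputs on the other half.

### 2.3 | Statistical properties

For a candidate with $K$ functions, define the mean absolute error

$$
\mathcal E(G)=\min_\sigma E|f_z(\mathbf x)-g_{\sigma(z)}(\mathbf x)|,
$$

where $\sigma$ ranges over permutations. For a candidate of any size, define the quantile error

$$
\mathcal Q_\alpha(G)=\inf\Big\{t\geq 0:\ P\Big(\min_l|f_z(\mathbf x)-g_l(\mathbf x)-c_{zl}|>t\Big)\le\alpha\ \text{ for some constants }c_{kl}\Big\}.
$$

The constants appear because the errors are not centered. The minimum over $l$ appears because unrestricted functions with equal error laws can exchange labels on part of the feature space.

For $\delta\in(0,1)$, write $\psi_n=\sqrt{\log(2M/\delta)/n}$.

**Theorem 1.** *Assume model (1) with $K\le\bar K$ and Condition C1. Let $\mathcal G$ be as in Step 1, and let $G^\circ\in\mathcal G$ have $K$ functions. Let the validation data be independent draws from a law within total variation distance $\tau\ge0$ of the law of $(\mathbf x,y)$. Put $t=\mathcal E(G^\circ)+\psi_n+\tau$. There is a constant $C$, depending only on $(\bar K,\alpha,H,\rho)$, such that with probability at least $1-\delta$,*

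$$
S(G^\circ)\le Ct,\qquad \mathcal Q_\alpha(G)\le C\{S(G)+t\}\quad\text{for all }G\in\mathcal G. \tag{5}
$$

*On the same event,*

$$
\mathcal Q_\alpha(\widehat G)\le C\{t+\lambda(K-|\widehat G|)_+\}, \tag{6}
$$

*and $|\widehat G|\le K$ if $\lambda>Ct$.*

In particular, $\lambda=\tau=0$ gives $\mathcal Q_\alpha(\widehat G)\le C\{\mathcal E(G^\circ)+\psi_n\}$.

Call a family of functions *rigid* if the difference of any two members, evaluated at $\mathbf x$, is either almost surely constant or has no atom. When $\mathbf x$ has a Lebesgue density, linear functions form a rigid family. So do real analytic functions on a connected open set carrying $\mathbf x$.

**Theorem 2.** *Suppose that two models $(f_k,\pi_k,F_k)_{k\le K}$ and $(f'_l,\pi'_l,F'_l)_{l\le K'}$ of the form (1), each with nonparallel regression functions, give the same law of $(\mathbf x,y)$.*

*(a) There are constants $c_{kl}$ such that, almost surely in the first model, $f_z(\mathbf x)=f'_l(\mathbf x)+c_{zl}$ for some $l$.*

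*(b) If all the regression functions belong to one rigid family, then $K=K'$. After relabeling and moving additive constants into the errors, $f_k=f'_k$ and $\pi_k=\pi'_k$ almost surely, and $F_k=F'_k$, for every $k$.*

Taking the list to be a net turns validation into estimation.

**Corollary 1.** *Assume (1) and C1. Suppose that $(f_1,\ldots,f_K)$ belongs to a known class of admissible candidates, and that this class contains a sup-norm $t_n$-net of size at most $\exp(nt_n^2)$, where $nt_n^2\ge1$. Use the net as $\mathcal G$, and take $\lambda$ to be a sufficiently large constant times $t_n$. With probability at least $1-\exp(-nt_n^2)$,*

$$
\mathcal Q_\alpha(\widehat G)\le Ct_n,\qquad|\widehat G|\le K.
$$

*If also $P\{\min_k\pi_k(\mathbf x)\ge\kappa\}\ge\kappa$, $\alpha\le\kappa^2/2$, and $Ct_n<\rho$, then $|\widehat G|=K$ on this event.*

For a subset of a Hölder ball of smoothness $\ell$ on $[0,1]^d$, one can take $t_n\asymp n^{-\ell/(2\ell+d)}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). This is the classical rate for a single regression function, here in the loss $\mathcal Q_\alpha$. No smoothness of $\pi_k$ or $F_k$ is used.

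For linear subgroups the conclusions take a stronger form. Let $R\ge1$, $\kappa\in(0,1]$, and $1\le s\le p$ be known.

**Condition C2.** $f_k(\mathbf x)=\mathbf x^{\mathrm T}\beta_k$, where $\beta_k\in\mathbb R^p$ has at most $s$ nonzero entries and $\|\beta_k\|\le R$. Also $\|\beta_k-\beta_l\|\ge\kappa$ for $k\ne l$, $P(z=k)\ge\kappa$, and $F_k([-R,R])\ge7/8$.

**Condition C3.** For every unit vector $v$, the variable $v^{\mathrm T}\mathbf x$ has a density bounded by $R$, and $E|v^{\mathrm T}\mathbf x|\le R$.

Let $\mathcal B$ consist of the tuples of at most $\bar K$ vectors with norms at most $2R$ and pairwise distances at least $\kappa/2$. Take

$$
\alpha=\frac\kappa4,\qquad H=1+\frac{2\bar KR^2}{\alpha_0},\qquad\rho=\frac{\kappa\alpha_0}{8R\bar K^2N^4}. \tag{7}
$$

Then C1 holds. Every member of $\mathcal B$ is admissible, by Markov's inequality and the density bound. Write $d(B,\beta)=\min_\sigma\max_k\|b_{\sigma(k)}-\beta_k\|$ if $|B|=K$, and $d(B,\beta)=\infty$ otherwise. In the next two theorems, $c$, $c_0$, $C$, and $\lambda$ are positive constants depending only on $(\bar K,R,\kappa)$.

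**Theorem 3.** *Assume model (1) with $K\le\bar K$ and Conditions C2 and C3.*

*(a) Suppose that $\mathcal G\subset\mathcal B$ and $t=\min_{B\in\mathcal G}d(B,\beta)+\psi_n\le c$. With probability at least $1-\delta$, the selected tuple satisfies $|\widehat B|=K$ and $d(\widehat B,\beta)\le Ct$.*

*(b) If $n\ge C\{s\log(ep/s)+\log(1/\delta)\}$, there is an estimator, requiring no initial value, such that with probability at least $1-\delta$,*

$$
|\widehat B|=K,\qquad d(\widehat B,\beta)\le C\sqrt{\frac{s\log(ep/s)+\log(1/\delta)}{n}}.
$$

The rate in (b) is minimax already for one subgroup with standard normal features and errors (Verzelen, 2012), a submodel when $R\ge2$. For fixed $p$ it is the root-$n$ rate. The estimator in (b) searches over nets. The next result avoids that search when a rough fit is available.

**Theorem 4.** *In addition to the assumptions of Theorem 3, suppose that $E\exp\{(v^{\mathrm T}\mathbf x)^2/R^2\}\le2$ for all unit vectors $v$. Suppose that we are given $M$ tuples in $\mathcal B$, independent of the data, and that one of them satisfies $d(B,\beta)\le c_0$. If $n\ge2$ and $n\ge C\{s\log(pn)+\log M\}$, then the procedure of Section 2.2.2 runs in time polynomial in $(n,p,M)$. With probability at least $1-2/n$,*

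$$
|\widehat B|=K,\qquad d(\widehat B,\beta)\le C\sqrt{\frac{s\log(pn)+\log M}{n}}.
$$

All proofs are in the Supporting Information.

## 3 | EXAMPLES

**Example 1 (best-fit prediction error).** Let $x$ and $\epsilon$ be independent standard normal variables, and let two subgroups have slopes $\pm\beta$, with $\beta>0$. If each test subject is assigned to the nearer line, the candidate with slopes $\pm b$, $b>0$, has prediction error $E(|y|-b|x|)^2$. This is minimized at $b=E|xy|$. Since $E(|y|\mid x)>\beta|x|$, the minimizer exceeds $\beta$. Given both candidates and a large validation sample, this criterion selects the wrong one. By Theorem 3(a), the proposed score selects the truth.

**Example 2 (blocks of features).** Suppose that a linear model (1) holds, and that the features are normal within each subgroup, with subgroup-specific means and covariances. Regress the omitted features on a given block, within each subgroup. The residuals are independent of the block, so the block submodel again has the form (1). Its error laws generally differ across subgroups even if the original ones agree. In this setting, model (1) therefore includes submodels that are underfitted in the sense of He *et al.* (2020).

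That article also assumes that one block contains all relevant features. If the blocks have size $O(\log p)$, the union of $c_0$-nets of $\mathcal B$ over the blocks has polynomial size and contains a suitable initial tuple. Under that assumption and the conditions of Theorem 4, the algorithm runs in polynomial time with no initial value supplied.

**Example 3 (limits of the result).** The term $\sqrt{\log M/n}$ is necessary. Take $K=1$, standard normal features and errors, and the $M$ candidates $c\sqrt{\log M/n}\,\mathbf e_j$, where the $\mathbf e_j$ are coordinate vectors. The pairwise Kullback–Leibler divergences of the samples are $c^2\log M$. For small $c$ and $M\ge3$, Fano's inequality shows that every selection rule errs, for some true candidate, with probability bounded away from zero.

Some nonparallelism is also necessary. Two parallel subgroups with constant proportions are indistinguishable from one subgroup whose error law is a mixture.

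## 4 | DISCUSSION

Nonparallel subgroup regressions can be compared on held-out data without modeling who belongs to which subgroup or how the errors are distributed. In the separated sparse linear case, they can be estimated at the rate of ordinary sparse regression. The structural assumption is that, within a subgroup, the error law does not change with the features.

The results have several limitations:

- Validation is comparative. A small score certifies a candidate only when the list contains an accurate rival, since an effect missed by every candidate may be indistinguishable from error.
- The number of frequencies is $(2\bar K)!$, and the constants and the degree of the running time are correspondingly large. We report no numerical study, and a practical implementation would need a more economical construction.
- Membership probabilities and error laws are identified under Theorem 2(b), but we give no rates for them.
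- Outside cases such as Example 2, polynomial time requires a rough initial fit.

## SUPPORTING INFORMATION

### S1 | The stability inequality

We begin with a classical type of interpolation bound: two exponential sums with separated frequencies cannot cancel. Frequencies within either sum may be arbitrarily close.

**Lemma 1.** *Let $U_1,U_2$ be subsets of the unit circle with at most $N$ points in total. Suppose that their mutual distance is at least $\varsigma\in(0,1]$. For sums $\Phi_j(r)=\sum_{\zeta\in U_j}d_\zeta\zeta^r$ with complex coefficients,*

$$
\max_{0\le r<N}|\Phi_1(r)|\le(8/\varsigma)^N\max_{0\le r<N}|\Phi_1(r)+\Phi_2(r)|.
$$

*Proof.* Fix $r<N$. Let $\chi(\zeta)=\zeta^r$ on $U_1$ and $\chi=0$ on $U_2$. We claim that every divided difference of $\chi$ of order $j$ has modulus at most $2^N(2/\varsigma)^j$.

If all nodes lie in $U_1$, the divided difference is a sum of $\binom rj\le2^N$ monomials of modulus one. If all lie in $U_2$, it vanishes. Otherwise, apply the recursion for divided differences with one node from each set. Its denominator has modulus at least $\varsigma$, so the claim follows by induction.

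A product of $j$ factors $\zeta-\zeta'$ with $|\zeta'|=1$ has coefficients of total modulus at most $2^j$. Newton's formula therefore gives a polynomial $\sum_{j<N}p_j\zeta^j$ that equals $\chi$ on $U_1\cup U_2$, with

$$
\sum_j|p_j|\le2^N\sum_{j<N}(4/\varsigma)^j\le(8/\varsigma)^N.
$$

Finally, $\Phi_1(r)=\sum_jp_j\{\Phi_1(j)+\Phi_2(j)\}$. ∎

**Lemma 2.** *There is a constant $C_0=C_0(\bar K,H,\rho)$ with the following property. Let $G,G'$ be admissible, let all components of $\mathbf a,\mathbf a'$ lie in $\mathbb A$, and fix $k\le|G'|$. For every $\eta>0$, there are constants $c_l\in[-2H,2H]$, $l\le|G|$, such that*

$$
P\Big\{\Delta(\mathbf x)<\eta,\ \min_l|g'_k(\mathbf x)-g_l(\mathbf x)-c_l|>C_0\eta\Big\}\le4\alpha_0.
$$

*Proof.* Write $u_0=g'_k$. List the other functions of $G'$ and all functions of $G$ as $u_1,\ldots,u_m$, so that $1\le m\le2\bar K-1$. Denote the corresponding elements of $\mathbb A$ by $a^{(0)},\ldots,a^{(m)}$. Throughout, $r$ ranges over $0,\ldots,N-1$.

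For $W>0$, let $\Omega$ be the set of pairs $\omega=(\mathbf x,w)$, with $w\in\mathbb C^m$, $\|w\|<W$, and the convention $w_0=1$, that satisfy

$$
\max_j|u_j(\mathbf x)|\le H,\qquad\Big\|\sum_{j=0}^mw_jA(a^{(j)},u_j(\mathbf x))\Big\|<\eta. \tag{S1}
$$

Let $X_W$ be the set of $\mathbf x$ that occur in $\Omega$. It is measurable because the conditions are open in $w$. As $W\to\infty$, it increases to $\{\Delta<\eta,\ \max_j|u_j|\le H\}$. By (2), we can fix $W$ such that

$$
P(\Delta<\eta,\ \mathbf x\notin X_W)\le3\alpha_0. \tag{S2}
$$

If $\Omega$ is empty, there is nothing more to prove.

*Step 1: eliminate the error distributions.* Associate with $\omega=(\mathbf x,w)$ the row vector

$$
R_\omega(r)=\big(w_je^{\mathrm irhu_j(\mathbf x)}\big)_{j=0}^m.
$$

For $\omega_1,\ldots,\omega_m\in\Omega$, stack their rows into an $m\times(m+1)$ matrix. Let $D_j(r)$ be $(-1)^j$ times the determinant obtained by deleting column $j$. Expanding this determinant gives

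$$
D_j(r)=\sum_{t\in T_j}d_{jt}e^{\mathrm irht},\qquad|T_j|\le m!,\qquad T_j\subset[-mH,mH]. \tag{S3}
$$

The supremum of $\max_r|D_0(r)|$ over $\Omega^m$ is finite. It is positive, because $D_0(0)$ is the determinant of $m$ vectors $w$, and these can be chosen from a nonempty open set. Fix $\omega_1,\ldots,\omega_m$ for which $\Lambda=\max_r|D_0(r)|$ is at least half the supremum. From now on, the $D_j$ and $T_j$ are deterministic.

Take any $\omega=(\mathbf x,w)\in\Omega$ and place its row above the fixed rows. The resulting square matrix has determinant

$$
\Phi(r)=\sum_{j=0}^mw_je^{\mathrm irhu_j(\mathbf x)}D_j(r).
$$

Replace column $0$ by the sum over $j$ of $a^{(j)}_r$ times column $j$. This multiplies the determinant by $a_r^{(0)}$. By (S1), every entry of the new column has modulus less than $\eta$. Each of its cofactors is, up to sign, the determinant $D_0(r)$ of some tuple in $\Omega^m$, and so has modulus at most $2\Lambda$. Since $|a_r^{(0)}|\ge1/2$,

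$$
\max_r|\Phi(r)|\le4(m+1)\eta\Lambda\le8\bar K\eta\Lambda. \tag{S4}
$$

By (S3), $\Phi$ is an exponential sum with at most $(m+1)!\le N$ terms. Its frequencies are $u_j(\mathbf x)+t$, $t\in T_j$.

*Step 2: isolate at most two functions.* Put $T=\bigcup_jT_j$, so that $|T|\le N$. The symmetric set $T+T-T-T$ has at most $N^4$ elements and contains $T-T$.

Call $\mathbf x$ *regular* if $u_j(\mathbf x)-u_{j'}(\mathbf x)$ is at distance greater than $2\rho$ from this set whenever $j\ne j'$ index functions of the same candidate. Defender and challenger count as different candidates here. There are at most $\bar K^2$ such unordered pairs, so (2) gives

$$
P(\mathbf x\text{ is not regular})\le\alpha_0. \tag{S5}
$$

Fix a regular $\mathbf x\in X_W$ and a corresponding $w$. Join two distinct indices $j,j'$ by an edge if $u_j(\mathbf x)-u_{j'}(\mathbf x)$ is within $\rho$ of $T-T$. By regularity, two indices of the same candidate are not adjacent and have no common neighbor. Every vertex therefore has degree at most one. The component $J$ containing $0$ is thus either $\{0\}$ or $\{0,l\}$, where $u_l$ is a function of the defender $G$.

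Frequencies attached to $J$ differ from all other frequencies by more than $\rho$. Any two frequencies differ by at most $4\bar KH\le1/h$. Hence their images under $t\mapsto e^{\mathrm iht}$ form two sets at distance at least $h\rho/2$. Lemma 1 and (S4) give

$$
\max_r\Big|\sum_{j\in J}w_je^{\mathrm irhu_j(\mathbf x)}D_j(r)\Big|\le C_1\eta\Lambda,\qquad C_1=8\bar K\Big(\frac{16}{h\rho}\Big)^N. \tag{S6}
$$

*Step 3: compare two frequencies.* Choose $r_0$ with $|D_0(r_0)|=\Lambda$. The sequence $D_0$ satisfies the linear recurrence with characteristic polynomial $\prod_{t\in T_0}(\zeta-e^{\mathrm iht})$. This polynomial has degree at most $m!\le N/2$. Its first and last coefficients have modulus one, and all its coefficients have total modulus at most $2^N$.

We can apply the recurrence in a window that lies within $\{0,\ldots,N-1\}$ and has $r_0$ as an endpoint. It follows that some $r_1\ne r_0$ satisfies $|D_0(r_1)|\ge2^{-N}\Lambda$. Neither index depends on $\mathbf x$.

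Set $\theta=2^NC_1\eta$ and $C_0=2^{N+4}C_1/h$, so that $C_0\eta=16\theta/h$. If $\theta\ge1/2$, then $C_0\eta\ge2H$, and the lemma follows from (S2) with all $c_l=0$.

Suppose that $\theta<1/2$. Then (S6) at $r_0$ excludes $J=\{0\}$, so $J=\{0,l\}$. For $b=0,1$, (S6) gives

$$
-w_le^{\mathrm ir_bhu_l(\mathbf x)}D_l(r_b)=e^{\mathrm ir_bhu_0(\mathbf x)}D_0(r_b)(1+\theta_b),\qquad|\theta_b|\le\theta.
$$

Both sides are nonzero. Dividing one equation by the other removes $w_l$ and yields

$$
\Big|e^{\mathrm i(r_1-r_0)h\{u_0(\mathbf x)-u_l(\mathbf x)\}}-\frac{D_l(r_1)D_0(r_0)}{D_l(r_0)D_0(r_1)}\Big|\le4\theta.
$$

The fraction does not depend on $\mathbf x$, and the angle in the exponential lies in $[-1,1]$. For two regular points of $X_W$ with the same $l$, the exponentials differ by at most $8\theta$, so the angles differ by at most $16\theta$. The two values of $u_0-u_l$ therefore differ by at most $16\theta/h=C_0\eta$.

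Let $c_l$ be the value of $u_0-u_l$ at one such point, or zero if there is none. Then $\min_l|g'_k-g_l-c_l|\le C_0\eta$ at every regular point of $X_W$. Together with (S2) and (S5), this proves the lemma. ∎

### S2 | Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* We use two standard facts. First, the sections of a fixed semialgebraic function form a VC-subgraph class (Stengle and Yukich, 1989). Second, for a uniformly bounded VC-subgraph class, the expected supremum of the difference between empirical and true means is at most $C/\sqrt n$. Here $C$ depends only on the bound and the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Fix $(G,G',k)$. The function $q$ is semialgebraic in the real and imaginary parts of $\mathbf a$, $\mathbf a'$, $e^{\mathrm ihy}$, $e^{\mathrm ihg_l(\mathbf x)}$, and $e^{\mathrm ihg'_j(\mathbf x)}$. The complexity of its description depends only on $\bar K$. The two facts therefore apply to the class indexed by $(\mathbf a,\mathbf a')$.

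Apply the bounded differences inequality, and take a union bound over the at most $\bar KM^2$ triples. With probability at least $1-\delta$, all test functions satisfy

$$
\Big|\frac1n\sum_iq(\mathbf x_i,y_i)-Eq\Big|\le C\psi_n+2\sqrt N\tau, \tag{S7}
$$

where $E$ refers to model (1). We work on this event.

Label $G^\circ$ so that the identity permutation attains $\mathcal E(G^\circ)$. Choose $a_k^\circ\in\mathcal A$ within $n^{-1/2}$ of $a_k^\star$. Then

$$
E\big\|A(a_z^\star,f_z(\mathbf x))-A(a_z^\circ,g_z^\circ(\mathbf x))\big\|\le n^{-1/2}+N^{3/2}h\,\mathcal E(G^\circ)\le Ct. \tag{S8}
$$

When $(G^\circ,\mathbf a^\circ)$ is the defender, $\nu(\mathbf x)$ is orthogonal to every $A(a_k^\circ,g_k^\circ(\mathbf x))$. By (3) and (S8), $|Eq|\le Ct$ for every challenger. With (S7), this gives $S(G^\circ)\le Ct$.

Now let $G\in\mathcal G$, and let $\mathbf a$ attain the minimum in $S(G)$. Challenge it with $(G^\circ,\mathbf a^\circ)$ and index $k$. By construction,

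$$
\nu(\mathbf x)^*A(a_j^\circ,g_j^\circ(\mathbf x))=1(j=k)\,\Delta(\mathbf x).
$$

Hence (3), (S7), and (S8) imply $E\{1(z=k)\Delta(\mathbf x)\}\le S(G)+Ct$.

Put $\eta=\{S(G)+Ct\}/\alpha_0$. Markov's inequality gives $P(z=k,\Delta\ge\eta)\le\alpha_0$. Lemma 2 then provides constants $c_{kl}$ with

$$
P\Big(z=k,\ \min_l|g_k^\circ-g_l-c_{kl}|>C_0\eta\Big)\le5\alpha_0.
$$

Also $P(|f_z-g_z^\circ|>t/\alpha_0)\le\alpha_0$. These exceptional events have total probability at most $(5\bar K+1)\alpha_0\le\alpha$. Thus $\mathcal Q_\alpha(G)\le C_0\eta+t/\alpha_0$, which proves (5).

Finally, the definition of $\widehat G$ gives

$$
0\le S(\widehat G)\le S(G^\circ)+\lambda(K-|\widehat G|).
$$

Together with (5), this proves the remaining assertions. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $\tau=0$ and $\delta=\exp(-nt_n^2)$. The net contains a $G^\circ$ with $\mathcal E(G^\circ)\le t_n$, and $\psi_n\le\sqrt3\,t_n$. This gives the first assertion.

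For the second, suppose that $|G|<K$ and $\mathcal Q_\alpha(G)<\rho$. For suitable constants $c_{kl}$, the sets

$$
X_k=\{\mathbf x:\min_l|f_k-g_l-c_{kl}|>\rho\}
$$

satisfy $\sum_kE\{\pi_k(\mathbf x)1(\mathbf x\in X_k)\}\le\alpha$. Restricting to the event $\min_k\pi_k\ge\kappa$ shows that $\mathbf x$ lies outside every $X_k$ with probability at least $\kappa-\alpha/\kappa\ge\kappa/2$.

At such a point, two indices $k\ne k'$ are matched to the same $l$, so $|f_k-f_{k'}-c_{kl}+c_{k'l}|\le2\rho$. The true tuple is admissible. By (2), the union of these events has probability at most $\bar K\alpha_0<\kappa/2$, a contradiction. ∎

### S3 | Proof of Theorem 2

(a) Put $\bar K=\max(K,K')$ and fix $\alpha$. Choose $H$ and $\rho$ so that both tuples are admissible and both models satisfy C1. Use the primed model as defender and the unprimed model as challenger, with their exact characteristic functions and index $k$.

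Computing $Eq$ in the two models gives $0=E\{1(z=k)\Delta(\mathbf x)\}$. Thus $\Delta=0$ almost surely on $\{z=k\}$. Apply Lemma 2 along a sequence $\eta\to0$, and pass to a subsequence along which the constants converge. Fatou's lemma gives constants $c_l$ such that

$$
P(z=k,\ f_k-f'_l\ne c_l\text{ for all }l)\le4\alpha_0.
$$

Now let $\alpha\to0$ along a sequence. Pass to a subsequence along which each $c_l$ is either fixed or takes pairwise distinct values. In the second case, the events $\{f_k-f'_l=c_l\}$ are disjoint, so their probabilities tend to zero. The fixed constants therefore satisfy (a).

(b) By (a) and rigidity, each $f_k$ differs from some $f'_l$ by a constant. The same holds with the models exchanged, and nonparallelism makes this correspondence a bijection. After relabeling and shifting the errors, $f_k=f'_k$. Equality of the conditional laws of $y$ then gives, for almost every $\mathbf x$ and all real $\xi$,

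$$
\sum_ke^{\mathrm i\xi f_k(\mathbf x)}\{\pi_k(\mathbf x)\phi_k(\xi)-\pi'_k(\mathbf x)\phi'_k(\xi)\}=0.
$$

Let $m_k\in\{1,2\}$ be the dimension of the span of $\pi_k$ and $\pi'_k$ in $L^2$. Define the following functions.

- If $m_k=2$, put $(p_{k1},p_{k2})=(\pi_k,\pi'_k)$ and $(\chi_{k1},\chi_{k2})=(\phi_k,-\phi'_k)$.
- If $m_k=1$, write $\pi'_k=c_k\pi_k$, and put $p_{k1}=\pi_k$ and $\chi_{k1}=\phi_k-c_k\phi'_k$.

The identity becomes

$$
\sum_{k,b}p_{kb}(\mathbf x)e^{\mathrm i\xi f_k(\mathbf x)}\chi_{kb}(\xi)=0.
$$

Evaluate it at $m=\sum_km_k$ independent copies of $\mathbf x$. This gives a square linear system for the $\chi_{kb}(\xi)$, with determinant

$$
\sum_{(I_1,\ldots,I_K)}\pm\prod_k\det\big[p_{kb}(\mathbf x_i)\big]_{i\in I_k,\,b\le m_k}\ \exp\Big\{\mathrm i\xi\sum_k\sum_{i\in I_k}f_k(\mathbf x_i)\Big\}.
$$

The sum runs over ordered partitions of $\{1,\ldots,m\}$ with $|I_k|=m_k$.

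Two distinct partitions assign some $i$ to different subgroups. By independence and nonparallelism, their frequencies are almost surely distinct. By linear independence of the $p_{kb}$ for each $k$, the coefficient of a given partition is nonzero with positive probability. We can therefore fix points at which the identity holds and the determinant is a nonzero entire function of $\xi$.

Its zeros are isolated, and the $\chi_{kb}$ are continuous, so every $\chi_{kb}$ vanishes identically. Since $\phi_k(0)=\phi'_k(0)=1$, this forces $m_k=1$, $c_k=1$, and $\phi_k=\phi'_k$. ∎

### S4 | Proof of Theorem 3

(a) Condition C3 gives $\mathcal E(B)\le\bar KR\,d(B,\beta)$ when $|B|=K$. Conversely, let $u>\mathcal Q_\alpha(B)$. Since $P(z=k)-\alpha\ge\kappa/2$, for each $k$ there is an $l$ with

$$
P\big(|\mathbf x^{\mathrm T}(\beta_k-b_l)-c_{kl}|\le u\big)\ge\frac{\kappa}{2\bar K}.
$$

The density bound now implies

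$$
\max_k\min_l\|\beta_k-b_l\|\le\frac{4\bar KR}{\kappa}\,\mathcal Q_\alpha(B).
$$

By Theorem 1, there is a constant $C'$ such that, with probability at least $1-\delta$,

$$
\max_k\min_l\|\beta_k-\widehat b_l\|\le C'\{t+\lambda(K-|\widehat B|)_+\}, \tag{S9}
$$

and $|\widehat B|\le K$ if $\lambda>C't$.

Choose $\lambda$ with $C'\bar K\lambda<\kappa/4$, and then $c$ with $C'c<\min(\lambda,\kappa/4)$. The right side of (S9) is less than $\kappa/2$, so different $\beta_k$ are matched to different $\widehat b_l$. Hence $|\widehat B|=K$. The penalty term in (S9) then vanishes, and $d(\widehat B,\beta)\le C't$.

(b) Let $c$ and $C\ge1$ be the constants from (a). Let $\Theta\subset\mathcal B$ consist of the tuples of every size up to $\bar K$ that satisfy the sparsity, norm, and separation requirements of C2. Put $t_j=2^{-j}c$.

We run stages $j=0,\ldots,J$ on disjoint samples. At stage $0$, the list is a $t_0/(2C)$-net of $\Theta$. At stage $j\ge1$, it is a $t_j/(2C)$-net of

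$$
\{B\in\Theta:d(B,\widehat B_{j-1})\le t_{j-1}\},
$$

where $\widehat B_{j-1}$ is the preceding selection. Each net is taken inside the set that it covers.

There are at most $\binom ps^{\bar K}$ choices of supports for each tuple size. The ratio of radius to mesh is bounded at every stage. The volume bound therefore gives lists with $\log M_j\le C''s\log(ep/s)$.

Put $\delta_j=2^{-(J-j+1)}\delta$, and use

$$
n_j=\lceil4C^2t_j^{-2}\log(2M_j/\delta_j)\rceil
$$

observations at stage $j$. If the previous stages succeeded, the list contains a tuple within $t_j/(2C)$ of $\beta$. Part (a) then gives $d(\widehat B_j,\beta)\le t_j$ with conditional probability at least $1-\delta_j$.

The failure probabilities sum to at most $\delta$. Since $\sum_{i\ge0}(i+1)4^{-i}<\infty$, the total sample size is at most a constant times

$$
4^J\{s\log(ep/s)+\log(1/\delta)\}.
$$

Take the largest $J$ for which this bound is at most $n$. Then $t_J$ has the asserted order. ∎

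### S5 | Proof of Theorem 4

**Lemma 3.** *Assume C3 and (7), and put $c_1=\kappa/(8C_0)$. For every $B\in\mathcal B$, $\mathbf a\in\mathbb A^{|B|}$, and $k\le|B|$,*

$$
P\{\widetilde\Delta_k(\mathbf x)<c_1\}\le\kappa/2.
$$

*Proof.* Append to $\mathbf x$ an independent variable $U$, uniform on $[0,1]$. For $0<\varepsilon\le1$, take the challenger $(\mathbf x^{\mathrm T}b_l)_l$ and the defender $(\mathbf x^{\mathrm T}b_l+\varepsilon U)_l$, both with parameter $\mathbf a$. Both are admissible by (7). Denote the associated span and residual length by $V_\varepsilon$ and $\Delta_\varepsilon$.

Fix $(\mathbf x,U)$. The span $V_\varepsilon$ contains $A_l$ for $l\ne k$. For every $l$, it also contains a vector $A_l+\varepsilon U\dot A_l+O(\varepsilon^2)$. It follows that each of the vectors

$$
A_k+\varepsilon U\dot A_k,\qquad\varepsilon UA_l\ \ (\text{all }l),\qquad\varepsilon U\dot A_l\ \ (l\ne k)
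$$

is within $O(\varepsilon^2)$ of $V_\varepsilon$. Decomposing $\dot A_k$ into its projection and its residual gives

$$
\Delta_\varepsilon\le\varepsilon U\widetilde\Delta_k+O(\varepsilon^2),
$$

where the implied constant may depend on $\mathbf x$. Thus $\widetilde\Delta_k<c_1$ implies $\Delta_\varepsilon<c_1\varepsilon$ for all small $\varepsilon$.

Apply Lemma 2 with $\eta=c_1\varepsilon$, and call its constants $c'_l$. Then

$$
P(\Delta_\varepsilon<c_1\varepsilon)\le4\alpha_0+\sum_lP\big(|\mathbf x^{\mathrm T}(b_k-b_l)-\varepsilon U-c'_l|\le C_0c_1\varepsilon\big).
$$

The term with $l=k$ is at most $2C_0c_1=\kappa/4$. The other terms are $O(\varepsilon)$ by C3. Since $4\alpha_0\le\kappa/4$, Fatou's lemma completes the proof. ∎

*Proof of Theorem 4.* Follow the run that starts from the accurate tuple, labeled to match $\beta$, and uses $\mathbf a$ with $\|a_l-a_l^\star\|\le n^{-1/2}$. Suppose that its current value satisfies $\max_l\|b_l-\beta_l\|\le t\le c_0$. If $c_0\le\kappa/4$, this tuple belongs to $\mathcal B$. Define

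$$
\Gamma_k=E\{1(z=k)\widetilde\Delta_k(\mathbf x)\,\mathbf x\mathbf x^{\mathrm T}\}.
$$

For a unit vector $v$, C3 gives $P\{|v^{\mathrm T}\mathbf x|<\kappa/(8R)\}\le\kappa/4$. Combining this with Lemma 3 and $P(z=k)\ge\kappa$ yields

$$
v^{\mathrm T}\Gamma_kv\ge c_2:=c_1\Big(\frac{\kappa}{8R}\Big)^2\frac\kappa4.
$$

Since $\widetilde\Delta_k\le N^{3/2}h$ and $\mathbf x$ is sub-Gaussian, we also have $\Gamma_k\preceq C_2I$ for a constant $C_2$. Set $\gamma=1/C_2$ and $\vartheta=c_2/(3C_2)$. Then $\|I-\gamma\Gamma_k\|\le1-3\vartheta$.

By (3), a Taylor expansion, and the orthogonality relations that define $\widetilde\nu_k$,

$$
E[\operatorname{Re}\{\widetilde\nu_k^*Y(y)\}\mid\mathbf x,z=l]
=1(l=k)\,\widetilde\Delta_k\,\mathbf x^{\mathrm T}(\beta_k-b_k)+O\big(\{\mathbf x^{\mathrm T}(\beta_l-b_l)\}^2+n^{-1/2}\big),
$$

with a uniform implied constant. Third moments of $\mathbf x$ are bounded in every direction. The argument of $\operatorname{ST}$ in (4) therefore has expectation $\beta_k+\mathbf d_k$, where

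$$
\|\mathbf d_k\|\le(1-3\vartheta)t+C(t^2+n^{-1/2}).
$$

At iteration $j=0,1,\ldots$, put

$$
t_j=c_0(1-\vartheta)^j,\qquad\mu_j=\frac{\vartheta t_j}{2\sqrt s},\qquad n_j=\lceil C_3\mu_j^{-2}\log(pn)\rceil.
$$

Use threshold $\mu_j$ and a fresh batch of size $n_j$. Stop before the total batch size would exceed $n/2$.

Conditionally on the past, each coordinate of a summand in (4) is sub-Gaussian with bounded norm. For large $C_3$, with probability at least $1-n^{-2}$, every coordinate of every argument of $\operatorname{ST}$ is within $\mu_j$ of its expectation.

On this event, the error after thresholding in coordinate $i$ is at most $|d_{ki}|$ outside the support of $\beta_k$, and at most $|d_{ki}|+2\mu_j$ on the support. If the current error is at most $t_j$, the new error is therefore at most

$$
\|\mathbf d_k\|+2\mu_j\sqrt s\le(1-2\vartheta)t_j+C(t_j^2+n^{-1/2})\le t_{j+1}.
$$

For the last inequality, a small $c_0$ ensures $Ct_j^2\le\vartheta t_j/2$. A large $C_3$, together with $n_j\le n$, ensures $Cn^{-1/2}\le\vartheta t_j/2$.

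There are at most $n$ iterations, so all succeed with probability at least $1-1/n$. The batch sizes grow geometrically. At the first unused index $J$, the size $n_J$ is therefore at least a constant times $n$, which gives

$$
t_J\le C\sqrt{s\log(pn)/n}.
$$

Running all initial tuples with all $\mathbf a$ produces at most $Mn^{O(1)}$ outputs. Discard those outside $\mathcal B$. Theorem 3(a), applied to the other half of the data with $\delta=1/n$, gives the stated conclusion. Each run and the final validation take polynomial time. ∎
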